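\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}
\begin{document}

\begin{center}
A SHORT PROOF OF THE EXPONENTIAL LIMIT FOR THE LIFETIME OF A SYSTEM WITH $n$ ELEMENTS AND ONE REPAIRING DEVICE UNDER FAST EXPONENTIAL REPAIR
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} A system has a fixed number $n\geq 2$ of identical elements, used one at a time, and a single repairing device. Working times are positive and have a fixed distribution with finite mean. Repair times are exponential, and all these times are independent. We give a short proof of Golovastova's theorem that the normalized lifetime becomes exponential as the repair rate tends to infinity. The only probabilistic limit theorem used is the weak law of large numbers.

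\section{Introduction}
Standby systems with repair are a classical subject of reliability theory [1]. Here one of $n$ elements is in use, the spare ones do not age, and failed elements queue for a single repairing device. Let $\eta$ be a working time, $\xi$ an exponential repair time, and $\tau$ the first moment at which all the elements are broken. Golovastova [2] showed that, as the repair rate grows, the distribution of $P(\xi>\eta)^{n-1}\tau$ tends to the exponential one with mean $E\eta$. Her proof passes to a system of $n$ equations for Laplace--Stieltjes transforms and expands the ratios of the unknowns one after another. The case of exponential $\eta$ is treated in [3].

The general approach to such limits is regeneration. It goes back to R\'enyi [4], Keilson [5] and Solovyev [6], and is surveyed in [7], [8]. One usually cuts time at the returns to a fixed state and applies a limit theorem for rare events. One must then check the hypothesis of that theorem on the cycle length, and show that non-monotone paths contribute negligibly to the probability of a crash in one cycle.

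We also use regeneration, but we cut time only after a working period that has room for $n-1$ repairs. Such a period erases the past whatever the state was, so it is a renovating event in the sense of Borovkov [9]. The theorem and these general ideas are not new. The point of this paper is that, with this choice, the cycles do not depend on the state of the system, and both tasks above become trivial. The probability of a crash in a cycle lies between two explicit equivalent powers, and the mean cycle length is a geometric series. No transforms, no induction over the states and no theorem on rare events are needed, and the case $n=2$ is not special.

\section{Model description}
Fix $n\geq 2$. The successive working times $\eta_1,\eta_2,\ldots$ are independent and have a distribution function $G$ such that
$$
G(0)=0, \qquad b=\int_0^\infty t\ dG(t)<\infty.
$$
The repair times $\xi_1,\xi_2,\ldots$ are exponential with rate $\mu$, independent of each other and of the working times. The function $G$ does not depend on $\mu$. A failed element is replaced at once if an operable one is available; otherwise the system crashes. We write $\tau_j$ for the time of the crash when $j$ elements are broken initially, $0\leq j\leq n-1$.

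Since repair times are memoryless, we may generate them by a Poisson process of rate $\mu$, independent of the working times. Each of its points completes one repair, provided some element is broken. Let $\nu_i$ be the number of points in the $i$-th working period. The pairs $(\eta_i,\nu_i)$ are independent and identically distributed, and we keep generating them after the crash. Until the crash, the number $X_i$ of broken elements at the end of the $i$-th period satisfies
$$
X_0=j, \qquad X_i=1+\max(X_{i-1}-\nu_i,\,0).
\eqno(1)
$$
The crash occurs at the end of the first period with $X_i=n$.

Call the $i$-th period \emph{empty} if $\nu_i=0$, and \emph{full} if $\nu_i\geq n-1$. These disjoint events have the positive probabilities
$$
\varepsilon=P(\xi_1>\eta_1)=\int_0^\infty e^{-\mu t}\ dG(t),
\qquad
r=P(\xi_1+\ldots+\xi_{n-1}\leq\eta_1).
$$
As $\mu\to\infty$, the repair times tend to $0$ in probability, while $\eta_1>0$ almost surely. Hence
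$$
\varepsilon\to 0, \qquad r\to 1.
\eqno(2)
$$

\textbf{Theorem.} \emph{Under the above assumptions, for every $j=0,1,\ldots,n-1$ and every $t\geq 0$,}
$$
P(\varepsilon^{n-1}\tau_j>t)\to e^{-t/b} \quad\text{as } \mu\to\infty.
\eqno(3)
$$

This is the statement (3) of [2]. There $G$ is also taken to be continuous with finite moments; we need only the first moment and no continuity. Our condition $G(0)=0$ is equivalent to the relation $\varepsilon\to0$ used in [2].

\section{System operating time in cycles}
Cut the sequence of periods after every full one, and call the pieces \emph{cycles}. The cycles are independent and identically distributed. Let $T_k$ be the time at which the $k$-th cycle ends. The $i$-th period belongs to the first cycle exactly when none of the preceding $i-1$ periods is full, and this event is independent of $\eta_i$. Therefore
$$
E\,T_k=k\,E\,T_1=k\sum_{i\geq 1}b\,(1-r)^{i-1}=\frac{kb}{r}.
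\eqno(4)
$$

Let $p$ be the probability that a system starting with one broken element crashes during the first cycle. By (1), as long as $X\geq 1$, an empty period raises $X$ by one and no other period raises it. So for such a crash it is sufficient that the first $n-1$ periods be empty, and it is necessary that $n-1$ empty periods occur before the first full one. If we discard the periods that are neither empty nor full, the remaining ones are independently empty with probability $\varepsilon/(\varepsilon+r)$. Thus
$$
\varepsilon^{n-1}\leq p\leq\left(\frac{\varepsilon}{\varepsilon+r}\right)^{n-1}.
\eqno(5)
$$

Again by (1), a full period takes any state $X\leq n-1$ to $X=1$. Hence a system that is still alive enters every cycle after the first with one broken element, and survives that cycle with probability $1-p$, independently of the past. For any $j$ it survives the first cycle with probability at least $r$, because it does so if the first period is full. Consequently, for $k\geq1$,
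$$
r\,(1-p)^{k-1}\leq P(\tau_j>T_k)\leq(1-p)^{k-1}.
\eqno(6)
$$

\section{Asymptotic analysis of the operating time under fast repair}
Fix $u>0$, put $k=\lceil u/(b\,\varepsilon^{n-1})\rceil$, and let $\mu\to\infty$. Then $k\to\infty$ and $k\varepsilon^{n-1}\to u/b$. By (2) and (5) we have $p/\varepsilon^{n-1}\to1$, so $kp\to u/b$, and (6) gives
$$
P(\tau_j>T_k)\to e^{-u/b}.
\eqno(7)
$$

Every cycle contains at least one period, so $T_k\geq S_k=\eta_1+\ldots+\eta_k$. By (4) and (2),
$$
E\left|\frac{T_k}{k}-\frac{S_k}{k}\right|=\frac{b}{r}-b\to 0.
$$
Since $G$ does not depend on $\mu$, the law of large numbers gives $S_k/k\to b$ in probability. Hence $T_k/k\to b$ in probability as well, that is,
$$
\varepsilon^{n-1}T_k\to u \quad\text{in probability}.
\eqno(8)
$$

Now let $t>0$. By (7) and (8),
$$
P(\varepsilon^{n-1}\tau_j>t)\leq P(\tau_j>T_k)+P(\varepsilon^{n-1}T_k>t)\to e^{-u/b}\quad\text{if } u<t,
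$$
$$
P(\varepsilon^{n-1}\tau_j>t)\geq P(\tau_j>T_k)-P(\varepsilon^{n-1}T_k\leq t)\to e^{-u/b}\quad\text{if } u>t.
$$
Letting $u$ tend to $t$ from below and from above, we obtain (3). For $t=0$ both sides of (3) equal $1$, because $\tau_j\geq\eta_1>0$. The theorem is proved. \qed

\bigskip
\begin{center}
\textbf{Literature}
\end{center}

1. Gnedenko B.V., Belyaev Yu.K., Soloviev A.D. Mathematical methods in the theory of reliability. Moscow: Nauka, 1965.

2. Golovastova E.A. Reliability analysis of the system lifetime with $n$ working elements and repairing device under condition of the element's fast repair // 2021. arXiv:2101.07260.

3. Afanas'eva L.G., Golovastova E.A. Asymptotic analysis of reliability of a system with reserve elements and repairing device // Moscow University Mathematics Bulletin. 2021. V. 76, N 1. pp. 16--21.

4. R\'enyi A. A characterization of Poisson processes (in Hungarian) // Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 1956. V. 1. pp. 519--527.

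5. Keilson J. A limit theorem for passage times in ergodic regenerative processes // Annals of Mathematical Statistics. 1966. V. 37. pp. 866--870.

6. Solovyev A.D. Asymptotic behavior of the time of first occurrence of a rare event in a regenerating process // Engineering Cybernetics. 1971. V. 9. pp. 1038--1048.

7. Gertsbakh I.B. Asymptotic methods in reliability theory: a review // Advances in Applied Probability. 1984. V. 16. pp. 147--175.

8. Kovalenko I.N. Rare events in queueing systems --- a survey // Queueing Systems. 1994. V. 16. pp. 1--49.

9. Borovkov A.A. Asymptotic methods in queuing theory. Chichester: Wiley, 1984.

\end{document}
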